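# Chebyshev Approximation, Total Positivity, and the Simplex Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** For approximation on $m$ points by an $n$-dimensional Haar space we prove the following:

- a fit within prescribed tolerances takes $O(mn)$ simplex pivots;
- the best uniform fit is found exactly with $O(m^2n^2\log m)$ pivots;
- from any reference, at most $(n+1)^2$ ascending exchanges lead to the best fit;
- the polytope of fits within given tolerances has diameter at most $4mn$.

The last bound gives the polynomial Hirsch conjecture for totally nonnegative constraint matrices.

**Key words.** Chebyshev approximation, exchange algorithm, pivot rule, total positivity, Hirsch conjecture.

## Definitions

Let $T$ be a set of $m$ real numbers and $V$ an $n$-dimensional space of real functions on $T$, where $1\le n<m$. We call $V$ a *Haar space* if it has a basis $v_1,\dots,v_n$ such that
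$$\det(v_i(t_j))>0\quad\text{whenever } t_1<\dots<t_n .$$
Polynomials of degree less than $n$ are an example. So is the restriction to $T$ of any space of continuous functions with the Haar property on an interval. Multiplying by a positive weight preserves the condition. The common sign of the determinants is essential, since a small perturbation makes the determinants of any system nonzero.

Expanding determinants gives two standard facts.

**(H1)** If $t_0<\dots<t_n$, there are $\lambda_j>0$, unique up to a common factor, with $\sum(-1)^j\lambda_jp(t_j)=0$ for all $p\in V$.

**(H2)** If a nonzero $p\in V$ vanishes at $n-1$ points, it has no other zero. Two nonzero values $p(t),p(t')$ have the same sign exactly when an even number of zeros lie between $t$ and $t'$.

A *signed point* is a pair $c=(t,s)$ with $t\in T$ and $s=\pm1$. For any function $g$ we write $g(c)=s\,g(t)$. A *reference* is a set $R$ of $n+1$ signed points, with distinct $t$, whose signs alternate from left to right. By (H1) it has unique weights with
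$$\lambda_c>0,\qquad \sum_{c\in R}\lambda_c=1,\qquad \sum_{c\in R}\lambda_c\,p(c)=0\quad(p\in V).$$
In particular, if $p\in V$ and $p(c)\ge0$ for all $c\in R$, then $p=0$.

The *Chebyshev problem* for a function $f$ is
$$E=\min_{p\in V}\ \max_{t\in T}|f(t)-p(t)|. \tag{1}$$
The *level* of a reference is $h(R)=\sum\lambda_cf(c)$. There is a unique $p_R\in V$ with $f(c)-p_R(c)=h(R)$ for all $c\in R$. Classically, $E=\max_R h(R)$ [Cheney 1966]. If $h(R)=E$, then $p_R$ is the unique solution of (1), and we call $R$ *optimal*. Reversing all signs negates the level, so we may start from a reference with $h(R)\ge0$.

Suppose $f(c)-p_R(c)>h(R)\ge0$. Exactly one member of $R$ can be replaced by $c$ so as to give a reference, and the new level is strictly larger. This step is an *ascending exchange*.

Given functions $l\le u$ and a point $t_0\in T$, the *tolerance problem* is the linear program
$$p(t_0)\to\min,\qquad p\in V,\quad l(t)\le p(t)\le u(t)\ \text{ for } t\ne t_0. \tag{2}$$

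A matrix is *totally nonnegative* if all its minors are nonnegative. The *diameter* of a polytope is that of its graph of vertices and edges.

## Statement of results

Every matrix game reduces to a Chebyshev problem of comparable size [Vaserstein 2006]. So Chebyshev approximation by an arbitrary space is as hard as linear programming. The classical problems of approximation theory, however, concern Haar spaces, and it is natural to ask what this hypothesis buys.

Those problems are solved by exchanges [Remez 1934], and an ascending exchange is a pivot of the dual simplex method [Stiefel 1960]. The classical convergence rate depends on the function approximated [Cheney 1966]. For general linear programs the usual simplex rule is exponential [Klee–Minty 1972]. To our knowledge no polynomial pivot rule is known, either in general or for (1) and (2) under the Haar condition.

Throughout, $V$ is a Haar space. No nondegeneracy is assumed, and all bounds are independent of $T$, $V$ and the data.

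**Theorem 1.** *The dual simplex method with the sweep rule described below solves (2), or proves it infeasible, in fewer than $2mn$ pivots from any dual feasible basis. Every pivot strictly increases the dual objective. The total number of arithmetic operations is $O(m^2n^2)$.*

The rule combines parametric pivoting [Gass–Saaty 1955] with the insertion of one constraint at a time [Adler–Karp–Shamir 1986]. What makes it polynomial is that every pivot moves a point of the basis toward the constraint being inserted. For straight lines a similar sweep is due to [O'Rourke 1981]. The monotonicity is related to the interlacing of canonical representations in [Karlin–Studden 1966]. Sign patterns of bases were used for moment problems in [Prékopa 1990].

A strongly polynomial algorithm for all linear programs has recently been announced in an unreviewed preprint [OpenAI 2026]; see also [Adler–von Stengel 2026]. A subsequent preprint [arXiv:2612.15390] gives an operation count of degree 50. We use neither. For Haar spaces, pivoting alone gives a much smaller bound.

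**Theorem 2.** *An optimal reference for (1) can be found with $O(m^2n^2\log m)$ pivots of the sweep rule and $O(m^3n^3\log m)$ arithmetic operations. The algorithm is strongly polynomial. Moreover, $O(kmn)$ pivots give a $p\in V$ with error at most $E+2^{-k}\|f\|_\infty$.*

The level need not increase at every pivot of that algorithm. For ascending paths, the general bound is quasi-polynomial [Kalai 1992]. Here it is quadratic and does not depend on $m$.

**Theorem 3.** *From every reference of nonnegative level, an optimal reference can be reached by at most $(n+1)^2$ ascending exchanges. These exchanges can be computed in strongly polynomial time. The bound $(n+1)^2$ also holds for the approximation of a continuous function by a Haar space on a compact interval.*

The polynomial Hirsch conjecture asks whether the diameter of a polytope is bounded by a polynomial in its dimension and its number of facets. Such bounds are known for duals of cyclic polytopes [Klee 1966], for totally unimodular matrices [Dyer–Frieze 1994], and for integer matrices with polynomially bounded minors [Bonifas et al. 2014]. The next theorem uses only the signs of the minors.

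**Theorem 4.**

*(a) The primal simplex method with the least index rule, for the cyclic order of the points beginning after $t_0$, solves (2) in fewer than $2mn$ pivots from any feasible basis.*

*(b) Every nonempty polytope $\{p\in V:\ l\le p\le u \text{ on } T\}$ has diameter at most $4mn$.*

*(c) Let $A$ be a totally nonnegative $k\times n$ matrix. Every polytope in $\mathbf R^n$ defined by upper or lower bounds on entries of $x$ and of $Ax$ has diameter at most $4n(k+n)$.*

The least index rule is that of [Bland 1977].

## Proof of Theorem 1

First we normalize. Move the leftmost point of $T$ to the right end, and multiply all function values and signs at that point by $(-1)^{n-1}$. This *rotation* preserves the Haar condition, the numbers $p(c)$, and the references. So we may assume
$$T=\{0,1,\dots,m-1\},\qquad t_0=0.$$
Put $b(t,+1)=l(t)$ and $b(t,-1)=-u(t)$. The constraints of (2) become $p(c)\ge b(c)$, and we identify each constraint with its signed point.

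Put $s_j=(-1)^{j-1}$. By (H1), the dual feasible bases are the sets
$$B=\{(\theta_1,s_1),\dots,(\theta_n,s_n)\},\qquad 0<\theta_1<\dots<\theta_n<m.$$
Until the proof of Theorem 4 we call them simply *bases*. For each of them there are $y_c>0$ with
$$p(0)=\sum_{c\in B}y_c\,p(c)\qquad(p\in V). \tag{3}$$

Let $p_B\in V$ satisfy the constraints of $B$ with equality, and put $\operatorname{val}(B)=p_B(0)$. By (3), every $p$ satisfying the constraints of $B$ has $p(0)\ge\operatorname{val}(B)$. Hence $p_B$ is optimal as soon as it is feasible.

If a basis $B'$, with weights $y'$, is obtained from $B$ by bringing in one constraint $c$, then
$$\operatorname{val}(B')-\operatorname{val}(B)=y'_c\,\bigl(b(c)-p_B(c)\bigr). \tag{4}$$

**Pivots.** Put $\theta_0=0$ and $\theta_{n+1}=m$, with signs $s_0$ and $s_{n+1}$. Let $c$ be violated by $p_B$. Since $l\le u$, its point is not a point of $B$. So it lies in a gap $(\theta_j,\theta_{j+1})$ with $0\le j\le n$, and it has the sign of exactly one end of that gap.

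If that end belongs to $B$, the pivot on $c$ moves it to $c$. By (4), the value strictly increases.

If that end is $\theta_0$ or $\theta_{n+1}$, then $R=B\cup\{c\}$ is a reference, and
$$\sum_{d\in R}\lambda_d\,b(d)=\lambda_c\bigl(b(c)-p_B(c)\bigr)>0. \tag{5}$$
This proves that (2) is infeasible, and the algorithm stops.

**The sweep rule.** We keep a set $S$ of *accepted* constraints, initially the starting basis. We examine all constraints from left to right. Between examinations, $B\subset S$ and $p_B$ satisfies $S$.

If $p_B$ satisfies the examined constraint $c$, we accept $c$. Otherwise we put $q=p_B$ and pivot on $c$. For the new basis $B$ we have:
$$c\in B,\quad q \text{ satisfies } S,\quad q \text{ is tight on } B\setminus\{c\},\quad q(c)<b(c). \tag{6}$$

Now we repeat the following step. Let $L\in V$ vanish on $B\setminus\{c\}$ and satisfy $L(c)=1$. Then $p_B=q+\alpha_0L$, where $\alpha_0=b(c)-q(c)>0$. Put
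$$\alpha=\min\left\{\frac{q(d)-b(d)}{-L(d)}:\ d\in S,\ L(d)<0\right\}, \tag{7}$$
with $\alpha=\infty$ if the set is empty.

- If $\alpha\ge\alpha_0$, then $p_B$ satisfies $S$. We accept $c$ and pass to the next constraint.
- If $\alpha<\alpha_0$, any $d$ attaining the minimum is violated by $p_B$. We replace $q$ by $q+\alpha L$ and pivot on $d$.

**Counting the pivots.** Consider a pivot of the second kind. By (H2), the sign of $L$ on any gap is the sign of the end of the gap nearer to $c$. Since $L(d)<0$, the constraint $d$ has the sign of the farther end. So either the algorithm stops, or a point of $B$ other than $c$ moves strictly toward $c$ without passing it. In particular, (6) is preserved.

Let $x$ be the point of the constraint under examination. The first pivot of an examination moves a point of $B$ onto $x$. Thus every pivot moves some $\theta_j$ toward $x$ without passing it.

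The number $x$ never decreases. While $\theta_j>x$, the point $\theta_j$ moves only left. Once $\theta_j\le x$, this inequality holds forever and $\theta_j$ moves only right. Each $\theta_j$ has $m-n$ possible positions, so there are at most
$$2n(m-n-1)$$
changes of basis. At the end either (5) holds or all constraints have been accepted.

We store the values on $T$ of the $n$ Lagrange functions of $B$. This table costs $O(mn^2)$ operations to set up and $O(mn)$ to update, which gives the stated total.

## Proof of Theorem 2

For a given $h\ge0$ we first construct a *test*. It returns either a $p\in V$ with $\|f-p\|_\infty\le h$, or a reference of level greater than $h$. Thus it decides whether $h<E$.

Take $l=f-h$ and $u=f+h$, so that $b(c)=f(c)-h$. Use Theorem 1 to minimize $p(0)$ and, after a change of sign, to maximize it. There are three cases.

1. A run proves infeasibility. By (5), it returns a reference of level greater than $h$.
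2. The minimum exceeds $u(0)$, or the maximum is less than $l(0)$. In the first event, (3) shows that the optimal basis together with $(0,-1)$ is a reference of level greater than $h$. The second event is symmetric.
3. Otherwise, a convex combination of the two optimal solutions satisfies the bounds at $0$ as well.

A test costs $O(mn)$ pivots. Bisection of the interval $[0,\|f\|_\infty]$ proves the last assertion of the theorem.

For the exact solution we use the parametric search of [Megiddo 1979]. The test at $h=0$ disposes of the case $E=0$, in which every reference is optimal. Let $E>0$.

Treat $h$ as an indeterminate. The Lagrange functions do not depend on $h$. Each of $p_B$ and $q$ is determined by $n$ tight constraints at distinct points, so its values are affine in $h$. Hence every decision of the test, including (7), compares affine functions of $h$.

Only finitely many such functions can occur. If ties are broken in a fixed order, the test therefore runs in the same way for all $h$ in some interval $(E-\varepsilon,E)$.

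We can follow this run without knowing $E$. The sign on that interval of an affine function with root $r$ is determined by whether $r<E$. This is automatic for $r<0$, and otherwise takes one test. To find the minimum in (7), compute the lower envelope of the $O(m)$ affine functions and apply binary search to its breakpoints. This takes $O(\log m)$ tests.

The run has $O(mn)$ steps, so following it takes $O(mn\log m)$ tests. It returns one reference $R$ with $h(R)>h$ for all $h\in(E-\varepsilon,E)$. Hence $h(R)=E$.

The bounds on pivots and operations follow. For rational input, all coefficients and roots above come from linear systems of order $n$ in the input data. So they have polynomial length by Cramer's rule.

## Proof of Theorem 3

We keep the notation of the proof of Theorem 1. The main step is the following exchange property. It matters that $B'$ need not be optimal.

**Lemma.** *Suppose (2) is feasible. Let $B$ and $B'$ be bases, with points $\theta_j$ and $\theta'_j$, such that $\operatorname{val}(B')>\operatorname{val}(B)$. Then for some $j$, replacing $\theta_j$ by $\theta'_j$ gives a basis of larger value than $B$.*

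*Proof.* Call an increasing sequence $\xi=(\xi_1,\dots,\xi_n)$ a *hybrid* if $\xi_j\in\{\theta_j,\theta'_j\}$ for every $j$. We regard hybrids as bases. A *flip* passes from one hybrid to another by changing one coordinate. Suppose that no flip from $B$ increases the value.

Lower $b$ slightly on $B'\setminus B$. By (4), every flip from $B$ now strictly decreases the value. Then lower all $b(c)$ by much smaller generic amounts. The values of distinct bases are distinct linear forms in $b$, so they all become different. These changes preserve feasibility, the inequality $\operatorname{val}(B')>\operatorname{val}(B)$, and the strict decrease along flips from $B$. Direct each flip toward the larger value.

*The graph of flips is connected.* Let $\xi$ be a hybrid other than $B'$. If $\xi_j<\theta'_j$ for some $j$, the last such coordinate can be changed to $\theta'_j$. Otherwise, the first coordinate with $\xi_j>\theta'_j$ can be changed. Repeating this leads to $B'$.

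*Two increasing flips from a hybrid can be performed together.* Suppose they replace $\xi_j$ by $x_j$ and $\xi_k$ by $x_k$, where $j<k$. By (4), both new constraints are violated by $p_\xi$. The combined sequence is increasing unless $k=j+1$ and
$$\xi_j<x_{j+1}\le x_j<\xi_{j+1}.$$
Equality in the middle would mean that both bounds at one point are violated, which is impossible. If the inequality is strict, the $n$ constraints of $\xi$ and the two new ones alternate in sign. For a feasible $g$ we have $(g-p_\xi)(c)\ge0$ at all these $n+2$ signed points. This forces $g=p_\xi$, a contradiction.

*The two results have a common descendant.* The two flips span a square of four hybrids, which involves $n+2$ constraints. Suppose a corner has no increasing flip within the square. By (4), its interpolant satisfies all $n+2$ constraints. By (3), it then has the largest value in the square. There is only one such corner, so it can be reached from every corner by increasing flips.

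We now use the lemma of [Newman 1942]: if, in a finite acyclic directed graph, any two successors of a vertex have a common descendant, then each vertex has exactly one terminal descendant. Here a vertex counts among its own descendants.

Adjacent hybrids therefore have the same terminal descendant. Since the graph is connected, only one hybrid is terminal. But $B$ is terminal, and so is the hybrid of largest value, which is not $B$. This contradiction proves the lemma. ∎

Let $R$ be the starting reference and $R^*$ an optimal one. Let $T_0$ be the set of points of $R$. Form $T_0\subset T_1\subset\cdots$ by adding the missing points of $R^*$ one at a time. There are at most $n+1$ additions.

The reference $R$ is optimal for the problem restricted to $T_0$. A reference optimal for the last set has level $E$. So it suffices to pass from a reference optimal for $T_{k-1}$ to one optimal for $T_k$ in at most $n+1$ ascending exchanges.

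Let $g$ be the best approximation on $T_{k-1}$ and $h_0$ its error. If the error of $g$ at the new point is at most $h_0$, there is nothing to do. Otherwise there is exactly one signed point $c$ of $T_k$ with $f(c)-g(c)>h_0$. The level of a reference is a weighted average of $f-g$ over it. Hence every reference in $T_k$ of level greater than $h_0$ contains $c$.

Bring in $c$ by an ascending exchange. By rotation and a change of sign, we may assume that $c=(0,-1)$, where $0$ is the first point of $T_k$. Fix a reference $R'=\{c\}\cup B'$ that is optimal for $T_k$.

Let the current reference be $R=\{c\}\cup B$, with level $h$, where $h_0<h<h(R')$. Consider (2) on $T_k$ with $l=f-h$ and $u=f+h$. It is feasible, since $g$ satisfies it. For this problem $p_B=p_R$, and therefore $\operatorname{val}(B)=u(0)$. If $\lambda'$ denotes the weights of $R'$, then (3) gives
$$\operatorname{val}(B')-\operatorname{val}(B)=\frac{h(R')-h}{\lambda'_c}>0.$$

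By the lemma and (4), some $(\theta'_j,s_j)$ is violated by $p_B$ and can replace $(\theta_j,s_j)$. Since $p_B=p_R$, this replacement is an ascending exchange for (1).

We repeat the argument at the new level, with the same $R'$. Each step reduces by one the number of indices with $\theta_j\ne\theta'_j$. So the level reaches $h(R')$ after at most $n$ such steps. This proves the bound $(n+1)^2$.

The references $R^*$ and $R'$ are computed by Theorem 2, and $j$ is found by trying $n$ candidates.

On a compact interval, Chebyshev's alternation theorem supplies an optimal reference $R^*$. The argument above then applies to the finite set of points of $R$ and $R^*$.

## Proof of Theorem 4

**(a)** Normalize as in the proof of Theorem 1. A feasible basis now consists of $n$ constraints at distinct points, all tight at a feasible $p$. Their signs are arbitrary.

List them from left to right. Call the $j$th *correct* if its sign is $s_j$, and *wrong* otherwise. By (3), the wrong constraints are those with negative multipliers. If all are correct, then $p$ is the unique optimal solution.

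The least index rule releases the first wrong constraint, say the $k$th. Let $\eta_1<\dots<\eta_{n-1}$ be the points of the retained constraints. The direction of motion $D\in V$ vanishes at these points and has $D(0)<0$. The bounds are two-sided, so some constraint $c$ with $D(c)<0$ stops the motion, possibly at once, and enters the basis.

Suppose $c$ is the $j$th member of the new basis. By (H2), the sign of $D$ at its point is $-s_j$. Thus *the entering constraint is always correct.*

Let $K$ be the largest position released so far, including the present pivot. We claim:

$(*)$ The first $K-1$ retained constraints have signs $s_1,\dots,s_{K-1}$.

This holds at the first pivot. Assume it at the present pivot, and suppose the next pivot releases position $k'$. Then $k'\ne j$. Put $K'=\max(K,k')$, and let $\eta'$ be the new list of retained points.

*Case $k'<j$.* The $k'$th constraint retained at the present pivot keeps its position and is wrong. So $k'\ge K$ by $(*)$. Hence $K'=k'$, and $(*)$ persists. The coordinates $\eta_i$ with $k'\le i<j$ strictly increase, and the others do not change.

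*Case $k'>j$.* The coordinates $\eta_i$ with $j\le i<k'$ strictly decrease, and the others do not change. If $k'\ge K$, then $K'=k'$ and $(*)$ persists. If $k'<K$, the constraint at $\eta_j$ has sign $s_j$ and has been shifted to position $j+1$. So $k'=j+1$. That constraint is then replaced by $c$, which has the same sign, and again $(*)$ persists.

In both cases some coordinate changes. The coordinate $\eta_i$ can increase only when $K'\le i$, and decrease only when $K'>i$. Since $K$ never decreases, each $\eta_i$ first moves only right and afterwards only left.

Each $\eta_i$ has $m-n+1$ possible positions. So the number of pivots is at most
$$1+2(n-1)(m-n). \tag{8}$$

**(b)** Let $t_1<\dots<t_n$ be the first $n$ points of $T$. Extend $V$ to a new point $t_0<t_1$ by
$$p(t_0)=\sum_{j=1}^n(-1)^{j-1}\delta^j\,p(t_j).$$
Consider the determinant formed at $t_0$ and at $n-1$ points of $T$. Its lowest nonzero term in $\delta$ comes from the first $t_j$ missing from those points. Sorting that column takes $j-1$ transpositions, so the term is positive. Hence the extension is a Haar space for small $\delta>0$.

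Apply (a) to these $m+1$ points. Each pivot traverses an edge of the polytope or stays at a vertex. By (8), every vertex is joined to the unique minimizer of $p(t_0)$ by at most $1+2(n-1)(m+1-n)\le2mn$ edges. Joining two such paths proves (b).

**(c)** Let $e_1,\dots,e_n$ be the unit rows. Form $M$ by appending to $A$ the rows
$$e_n,\ -e_{n-1},\ e_{n-2},\ \dots,\ (-1)^{n-1}e_1 .$$
By Laplace expansion, the $n\times n$ minors of $M$ are exactly the minors of $A$, including the empty minor $1$. The polytope is bounded, so it can be written as $l\le Mx\le u$ with finite $l$ and $u$.

Relax these bounds by small generic amounts. Every vertex of the new polytope has exactly $n$ tight constraints. The relaxation does not decrease the diameter. Indeed, every feasible basis of the new polytope is feasible for the old one, every old vertex arises from such a basis, and adjacent bases give equal or adjacent old vertices.

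The graph of the new polytope is unchanged by a sufficiently small perturbation of $A$. By [Whitney 1952], every totally nonnegative matrix is a limit of matrices whose minors are all positive. Replace $A$ by such a matrix. The column space of $M$ is now a Haar space on $k+n$ points, and (b) applies.

**Remark.** The rules in Theorems 1 and 4 use only sign checks and ratio tests. The rule in Theorem 3 looks ahead: it obtains its target references from Theorem 2. The main content of Theorem 3 is therefore the existence of short ascending paths. We prove no bound for the classical rule that brings in the point of largest error.

**Remark.** The sign pattern in (3) depends on the objective being a value of $p$. Best $l^1$ approximation and arbitrary linear objectives do not have this pattern, and we claim no pivot bound for them.
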